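# Interactive Top-k Query with Bundles of Real Tuples: Tight Question Bounds for Bounded-Precision Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—The interactive top-k query questions a user who has a hidden linear utility function, and returns $s$ of the user's top-$k$ tuples. We determine how many questions it needs when each question compares two equally large *bundles* (multisets) of tuples from the database. Suppose that there are $n$ tuples with $d$ integer attributes in $[0,2^B]$, and let $g=k-s+1$. We give a randomized algorithm that is always correct, uses bundles of size polynomial in $d$ and $B$, and asks every user $O(d(B+\log d+\log\frac kg))$ questions in expectation, regardless of $n$. More generally, with bundles of size at most $b$, the optimal worst-case expected number of questions of an always-correct algorithm is
$$\Theta\Big(d\min\Big\{\log\frac ng,\;B+\log\frac kg\Big\}+\frac{dB}{\log b}\Big).$$
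This holds when $d\ge3$, $B\ge\log d$, $k\le n/2$ and $(dB)^C\le b\le n/g\le2^{dB/3}$, where $C$ is an absolute constant. The upper bounds do not cover comparisons of single tuples, and they count questions, not running time.

**Index Terms**—query processing, top-k query, interactive query, question complexity.

## 1 Introduction

Suppose that Alice is choosing cars from a large catalogue. She cannot state how she weighs price against horsepower, but she can tell which of two offers is better. A database system should ask her as few such questions as possible before it shows her a shortlist.

Wang, Xie, Wong and Wei [1], extending [2], formalize this task as the *Interactive Top-k Query (ITQ)*. The system must return $s$ of the $k$ best tuples under an unknown linear utility function. With $g=k-s+1$, they prove that $\Omega(\log\frac ng)$ questions are necessary, and that $O(\log\frac{nk}{g^2})$ suffice for two attributes. For $d$ attributes, their worst-case bound is $O(n^2)$. They also give an expected bound of $O(kd\log n)$, whose proof assumes that no ranking is much more likely than the average one.

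Three matters remain unresolved. Must the user's effort keep growing with the database? What does a larger output size $s$ cost? What is lost by displaying only real tuples?

We answer these questions for a generalization of the interaction in [1]. A question shows two bundles of real tuples, such as two fleets of ten cars, and asks which has the larger total utility. Bundles of size one give the questions of [1].

**Contributions.** For integer attributes in $[0,2^B]$, our results are as follows.

- We propose algorithm BUNDLE, which is always correct. With bundles of size polynomial in $d$ and $B$, it asks $O(d(B+\log d+\log\frac kg))$ questions in expectation, for every database and every user (Corollary 1). The best general bounds that we know in the literature are at least $d\log n$, which reaches $d^2B$ on large databases. This is so even when artificial tuples are allowed.
- We prove a lower bound for every bundle size, including size one (Theorem 1).
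- We show that the upper and lower bounds agree up to an absolute constant in the parameter range stated in the abstract (Corollary 2). In that range, once $\log\frac ng\ge B+\log\frac kg$, the output size contributes $\Theta(d\log\frac kg)$ to the bound. Limiting the bundle size contributes the term $dB/\log b$.

The main idea is to replace all users by a small set of *profiles*. Each user has one profile that imitates him/her at every scale of utility. The system can therefore zoom in on the $k$-th tuple many times while paying only once to identify the profile.

Section 2 reviews related work, and Section 3 defines the problem and develops its geometry. Section 4 treats the case $s=k$, Section 5 treats general $s$, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

We group earlier work by what a question may display.

*Single real tuples.* Besides [1], [2], this setting includes strongly truthful regret minimization [4] and its streaming variant [12]. Kane, Lovett, Moran and Zhang [5] classify $n$ points with $B$-bit coordinates against a hyperplane using $\tilde O(dB\log n)$ label and comparison queries. They also show that unbounded precision forces linearly many queries in three dimensions. Cohen-Addad et al. [6] adapt this method to finding the best point, and obtain $\tilde O(d^2)$ comparisons for subsets of $\{0,1\}^d$.

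*Artificial tuples.* Nanongkai et al. [3] display artificial tuples to find a tuple of small regret. Such questions are arbitrary linear tests on the utility vector. With these tests, Hopkins, Kane, Lovett and Mahajan [7] locate a vector among $n$ hyperplanes, without error, in $O(d\log^2d\log n)+d^{1+o(1)}$ expected queries. Applied to all pairs of tuples, this solves ITQ. Guyard et al. [13] study the construction of linear decision trees for integer programs. Yao and Rivest [8] prove lower bounds for linear tests by counting faces.

Our questions lie between these two kinds, and several of our tools come from earlier work:

- Vernicos and Walsh [9] relate the flags of a polytope to volumes in its Hilbert geometry, which motivates our count of profiles.
- Shortening large gaps between coefficients goes back to Frank and Tardos [10].
- Maximum-volume bases and their exchange argument are from Awerbuch and Kleinberg [11].
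- A random reference direction and a final verification appear in [7].
- Section 5 uses sampling in the style of Haussler and Welzl [14].
- Our lower bound uses the idea of [8] and adapts the geometrically scaled construction of [5].

## 3 Problem Definition & Properties

The input is a collection $\mathcal D$ of $n$ tuples in $\{0,\dots,N\}^d$, where $N=2^B$ and $B\ge1$ is an integer. Different tuples may have equal attributes. A user has a utility vector $u$, and the utility of a tuple $x$ is $u\cdot x$. Our upper bounds hold for all $u\in\mathbb R^d$. Our lower bound uses only non-negative vectors, as in [1]. Logarithms have base 2 unless indicated.

A *top-$k$ set* is a set of $k$ tuples with maximum total utility. Ties may make it non-unique.

### 3.1 Problem ITQ with Bundles

A *question of size $b$* consists of two multisets of tuples from $\mathcal D$ with the same cardinality, which is at most $b$. The user reports which has the larger total utility, or that they tie. Thus, for tuples $x_i,y_i$ and integers $\xi_i$, the sign of $u\cdot\sum_i\xi_i(x_i-y_i)$ is obtained by a question of size $\sum_i|\xi_i|$.

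**Problem 1.** Given $\mathcal D$, integers $1\le s\le k\le n$ and a size limit $b$, return $s$ tuples that are contained in a top-$k$ set, asking as few questions as possible.

An algorithm is *always correct* if its output is valid for every user and every outcome of its random choices. Its *cost* is the expected number of questions for the worst user. Throughout, $g=k-s+1$.

**Theorem 1.** Let $d\ge3$, $B\ge\log d$, $k\le n/2$, $(dB)^2\le n/g\le2^{dB/3}$ and $b\ge1$. There is a database on which every always-correct algorithm has cost
$$\Omega\Big(d\min\Big\{\log\frac ng,\;B+\log\frac kg\Big\}+\frac{dB}{\log(bB)}\Big).$$

### 3.2 Geometric Foundation

For $Y\subseteq\mathcal D$, let $V_Y$ be the span of the differences of its tuples, and define the seminorm
$$\|v\|_Y=\max_{x,y\in Y}|v\cdot(x-y)|.$$
Write $V=V_{\mathcal D}$. If $V=\{0\}$, no question is needed, so we assume otherwise.

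Consider a set $S$ of $k$ tuples and a tuple $p\in S$. Define
$$K(S,p)=\{v:\ v\cdot x\ge v\cdot p\ \text{ for } x\in S,\quad v\cdot x\le v\cdot p\ \text{ for } x\notin S\}.$$
The cone $K(S,p)\cap V$ is pointed, because the vectors $x-p$ span $V$. We call it a *cell* if it has full dimension in $V$. A *flag* of a cell is a maximal chain of its faces. Let $F$ be the total number of flags of all distinct cells.

**Lemma 1.** The cells cover $V$, and $\log F=O(d\min\{\log n,\ \log(dNk),\ dB\})$.

We fix an integer parameter $q\ge q_0=C_0d^2B$, where $C_0$ is a sufficiently large integer constant. We set
$$\omega=q^{-11},\quad \delta=q^{-13},\quad \rho=q^{-17},\quad M=q^{19},\quad \eta=q^{-26},$$
$$\kappa=d!\,N^d,\qquad \ell=d+\log_q\kappa\le2d+\frac{dB}{\log q}.$$

A set $Y\subseteq\mathcal D$ is *central* for $u$ if it contains every tuple whose utility equals the $k$-th largest utility.

**Lemma 2 (profiles).** There is a finite set $\mathcal H\subset V$ with $\log|\mathcal H|\le\log F+O(d\log q)$ and the following property. For every $u$ with $\|u\|_{\mathcal D}>0$, there is $c^*\in\mathcal H$ such that every central set $Y$ with $\|u\|_Y>0$ admits $\alpha>0$ with
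$$\|u-\alpha c^*\|_Y\le2\eta\|u\|_Y.$$

The factor $\alpha$ depends on $Y$, but the profile $c^*$ does not.

The next lemma bounds both the number of times that we zoom in and the cost of verifying the result.

**Lemma 3.** Let $Y_1\supseteq\dots\supseteq Y_L$ be non-empty subsets of $\mathcal D$. There are bases $E_i$ of $V_{Y_i}$ and sets $I_i\subseteq Y_i-Y_i$ such that, with $E_{L+1}=\emptyset$:

1. $E_i\subseteq E_{i+1}\cup I_i$, and $\sum_i|I_i|\le\ell$;
2. every vector of $Y_i-Y_i$ has coefficients of absolute value at most $q$ in $E_i$.

Moreover, if some $u$ satisfies $\|u\|_{Y_i}>dq\|u\|_{Y_{i+1}}$ for all $i<L$, then $L\le\ell+1$.

Given $Y$ with $V_Y\ne\{0\}$, fix $x_0\in Y$ and a maximum-volume basis of $V_Y$ of the form $e_i=x_i-x_0$, with $x_i\in Y$. A *probe* is a vector $z=\sum_i\xi_ie_i$ with $\xi_i\in\{-M,\dots,M\}$. In a *random probe*, the $\xi_i$ are independent and uniform.

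**Lemma 4.** Every probe satisfies $|v\cdot z|\le dM\|v\|_Y$. If $\|v\|_Y>0$ and $\gamma\ge1/M$, a random probe satisfies
$$\Pr\big[\,|v\cdot z|\le\gamma M\|v\|_Y\,\big]\le3d\gamma.$$

## 4 Algorithm for the Whole Top-k Set

Algorithm BUNDLE finds a pair $(S,p)$ with $u\in K(S,p)$. It repeats independent *runs* until one of them certifies its answer. Each run consists of *stages*.

### 4.1 Information Maintenance & Stopping Condition

A run maintains the selected tuples $S$, the undecided tuples $Y$ and the surviving profiles $\mathcal A$. Initially, $S=\emptyset$, $Y=\mathcal D$ and $\mathcal A=\mathcal H$. The *utility range* $\mathcal R$ consists of all vectors that would have given the answers received in this run.

Each stage begins by drawing a random probe $r$ for $Y$, called the *reference*, and asking for the sign of $u\cdot r$. If $V_Y=\{0\}$ or the answer is a tie, this stage is the last. Otherwise, we negate $r$ if necessary so that $u\cdot r>0$, and define
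$$v=\frac{Mu}{u\cdot r},\qquad \hat c=\frac{Mc}{c\cdot r}\quad(c\in\mathcal A).$$
Profiles with $c\cdot r\le0$ or $\|\hat c\|_Y>2q^3$ are deleted.

Although $v$ is unknown, we can compare $v\cdot z$ with an integer $\theta$ by asking for the sign of $u\cdot(Mz-\theta r)$. The *interval test* $(z,a,\tau)$ uses two such questions to check whether
$$\lfloor a\cdot z-\tau\rfloor\le v\cdot z\le\lceil a\cdot z+\tau\rceil.$$
It passes if $|(v-a)\cdot z|\le\tau$. Passing implies $|(v-a)\cdot z|\le\tau+1$.

**Stopping Condition.** A run returns $(S,p)$ only if $\mathcal R\subseteq K(S,p)$. Checking this requires no questions, and it guarantees correctness.

### 4.2 Question Selection

A stage repeats the applicable strategy below until it accepts an estimate $a$ of $v$. Distances are measured by $\|\cdot\|_Y$.

**(QS1: Confirm)** Suppose that, for some $c\in\mathcal A$, at least $|\mathcal A|/16$ normalized profiles lie within distance $\rho$ of $a=\hat c$. We draw a fresh random probe $z$ and apply the interval test $(z,a,2dM\rho)$. If it passes, we accept $a$. Otherwise, we delete those nearby profiles.

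**(QS2: Split)** If QS1 does not apply, we choose a probe $z$ such that every closed interval of length $4d$ contains at most a third of the values $\hat c\cdot z$. Let $\theta$ be a median of these values. If $v\cdot z\ge\lfloor\theta\rfloor$, we delete the profiles with $\hat c\cdot z<\theta-2d$. Otherwise, we delete those with $\hat c\cdot z>\theta+2d$.

**Lemma 5.** The probe required by QS2 exists. Every step that does not accept an estimate deletes at least $|\mathcal A|/16$ profiles.

After accepting $a$, let $t$ be the $(k-|S|)$-th largest value of $a\cdot x$ on $Y$. We move the tuples with $a\cdot x>t+\omega$ from $Y$ to $S$, and discard those with $a\cdot x<t-\omega$. This preserves $1\le k-|S|\le|Y|$. The next stage keeps the current set $\mathcal A$.

Call a reference *bad* if $\|u\|_Y>0$ and $|u\cdot r|\le M\|u\|_Y/q^3$. Call a probe of QS1 *bad* if its test passes although $\|v-a\|_Y>\delta$.

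**Lemma 6.** Given the past, each random probe is bad with probability at most $q^{-2}$. As long as no probe is bad:

1. $Y$ is central, and $c^*$ remains in $\mathcal A$;
2. each accepted estimate satisfies $|a\cdot p-t|\le\delta$ for every tuple $p$ with the $k$-th largest utility;
3. each update of $Y$ multiplies $\|u\|_Y$ by at most $q^{-10}$.

### 4.3 Testing Questions

Let stage $L$ be the last one, and write $Y_i,r_i,v_i,a_i,t_i$ for the objects of stage $i$. We complete $S$ to $k$ tuples from $Y_L$, and let $p$ be one of the added tuples.

Verifying each stage separately would cost about $d$ questions per stage. Lemma 3 lets the stages share this work. Using its sets, we ask:

- **(T1)** the sign of $u\cdot e$, for each $e\in E_L$;
- **(T2)** the interval test $(Me,a_i,M\delta)$ with reference $r_i$, for each $i<L$ and $e\in I_i\cup I_{i+1}$;
- **(T3)** the sign of $u\cdot(r_i-q^{16}r_{i+2})$, for each $i\le L-3$.

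**Lemma 7.** If no probe is bad, there are $O(\ell)$ testing questions, and their answers ensure $\mathcal R\subseteq K(S,p)$.

### 4.4 Algorithm

A run is abandoned if $\mathcal A$ becomes empty or if it would exceed $T=C_1(\log|\mathcal H|+\ell)$ questions. Here $C_1$ is a sufficiently large absolute constant, chosen before $C_0$.

```
Algorithm 1: Algorithm BUNDLE
Input: A database D, integers k and q
Output: A top-k set S and a worst tuple p of S
repeat
    S ← ∅;  Y ← D;  A ← H;
    while V_Y ≠ {0} and a fresh reference gives no tie do
        Normalize and filter A;
        Apply QS1/QS2 until an estimate a is accepted;
        Update S and Y using a;
    Complete S from Y and choose p;
    Ask the testing questions T1–T3;
until a run finishes with R ⊆ K(S,p);
return (S,p);
```

**Analysis.** The guarantee is as follows.

**Theorem 2.** For every integer $q\ge q_0$, BUNDLE is always correct. Each question has size at most $q^{43}$ and involves at most $2d+2$ distinct tuples. Each run asks at most $q$ questions, and the cost is
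$$O\Big(d\min\{\log n,\;B+\log k\}+d\log q+\frac{dB}{\log q}\Big).$$

## 5 Extension: General Output Size

For $s<k$, we run BUNDLE on a sample and use the final utility range to choose the output from the whole database. For a range $\mathcal R$ and a tuple $p$, define
$$G=\{x\in\mathcal D:\ u'\cdot x\ge u'\cdot p\text{ for all }u'\in\mathcal R\},$$
$$W=\{x\in\mathcal D:\ u'\cdot x>u'\cdot p\text{ for some }u'\in\mathcal R\}.$$
Let $\mathcal Z$ consist of $\mathcal D$ and all sets $G$, $W$ and $W\setminus G$. Here $p$ is arbitrary, and $\mathcal R$ is any range defined by at most $q$ questions of size at most $q^{43}$.

**Lemma 8.** Let $\pi=16q^2k/g^2\le1$ and $j=\lceil\pi(k-g/2)\rceil$. There is $\mathcal D'\subseteq\mathcal D$ with $|\mathcal D'|\le2\pi n$ such that, for all $Z\in\mathcal Z$:

1. if $|Z|\le k-g$, then $|Z\cap\mathcal D'|<j$;
2. if $|Z|\ge k$, then $|Z\cap\mathcal D'|\ge j$;
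3. if $|Z|\ge g$, then $Z\cap\mathcal D'\ne\emptyset$.

We run BUNDLE on $\mathcal D'$ with $j$ in place of $k$. We then return $s$ tuples of $G$, taking those in $W$ first. If $\pi>1$, we instead find a whole top-$k$ set and return any $s$ of its tuples.

**Theorem 3.** For every integer $q\ge q_0$, this algorithm is always correct for Problem 1, uses questions of size at most $q^{43}$, and has cost
$$O\Big(d\min\Big\{\log\frac ng,\;B+\log\frac kg\Big\}+d\log q+\frac{dB}{\log q}\Big).$$

**Corollary 1.** With bundles of size polynomial in $d$ and $B$, Problem 1 has an always-correct algorithm of cost $O(d(B+\log d+\log\frac kg))$. In particular, for $d\ge2$, a best member of any family in $\{0,1\}^d$ can be found with $O(d\log d)$ expected comparisons between polynomial-size multisets of its members.

**Corollary 2.** There is an absolute constant $C$ with the following property. Let $d\ge3$, $B\ge\log d$, $k\le n/2$ and $(dB)^C\le b\le n/g\le2^{dB/3}$. Then the optimal cost of an always-correct algorithm on the worst database is
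$$\Theta\Big(d\min\Big\{\log\frac ng,\;B+\log\frac kg\Big\}+\frac{dB}{\log b}\Big).$$

## 6 Conclusion

For bounded-precision data and bundles of polynomial size, ITQ can be solved with a number of questions that is nearly linear in $d$ and independent of $n$. In the range of Corollary 2, we determined the optimal number up to a constant factor.

Two limitations remain. First, the polynomial bounding the bundle size has a large degree, and we do not obtain the upper bound for the single-tuple questions of [1]. Second, BUNDLE enumerates exponentially many profiles in $d$, so it is not a practical implementation. Smaller bundles, efficient computation and user errors are left for future work.

## Appendix A: Proofs

**Proof of Theorem 1:** Put $\nu=n/g$ and $h=\lfloor d/2\rfloor$. Fixing the random choices gives a ternary decision tree. If $U$ users must reach distinct leaves, their average depth is at least $\log_3U$, and so is the cost.

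We give three databases. The largest of their three bounds proves the theorem. A *dominator* is a tuple with all attributes equal to $N$.

*First bound: $\Omega(d\min\{B,\log\nu\})$.* Let $J=\lfloor\sqrt{\min\{N,\nu\}}\rfloor\ge2$, and form $h$ blocks of two attributes. For each block and each $0\le i\le J$, take $g$ copies of the tuple that equals $(i,J^2-i^2)$ on the block and zero elsewhere. This uses at most $gd\sqrt\nu\le n/2$ tuples. Add $k-g$ dominators, and pad with zero tuples.

For each $(j_1,\dots,j_h)\in\{0,\dots,J-1\}^h$, define a user whose weights on block $t$ are
$$\frac{(2j_t+1,\ 1)}{J^2+j_t(j_t+1)}.$$
Any unused attribute has weight 1. The dominators are strictly best. The best other tuples have utility 1, and are exactly those with $i\in\{j_t,j_t+1\}$ in each block $t$.

Suppose that two such users $u,u'$ reach the same leaf. For small $\epsilon>0$, the positive vectors $u\pm\epsilon(u-u')$ give the same answers, and still rank the dominators strictly first. Since $s>k-g$, the output contains a non-dominator $x$. It must be a best non-dominator for all four users, since each best one has $g$ copies.

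If $y$ ties with $x$ under $u$, optimality for both perturbed users gives $(u-u')\cdot(y-x)=0$. Hence $y$ also ties with $x$ under $u'$. Every best non-dominator of $u$ is therefore one of $u'$, which forces $u=u'$. So $J^h$ users reach distinct leaves.

*Second bound: $\Omega(d\log(k/g))$.* If $d=3$ or $k/g<d^5$, the hypotheses give $\log(k/g)=O(\min\{B,\log\nu\})$, and the first bound suffices.

Otherwise, let $J=\lfloor k/(gh)\rfloor\le N^h$. For $1\le t\le h$ and $0\le y<J$, take $g$ copies of a tuple whose first $h$ attributes form the $t$-th unit vector, and whose next $h$ attributes are the base-$N$ digits of $y$. Add $k-gJ$ dominators. This uses at most $2k\le n$ tuples, and we pad with zero tuples.

For non-negative integers $c_1+\dots+c_h=J$, choose the weights $c_1,\dots,c_h$ followed by the powers of $N$, so that tuple $(t,y)$ has utility $c_t+y$. Exactly $k$ tuples have utility at least $J$. A valid output omits only $g-1$ of them, so it contains a copy of every pair $(t,y)$ with $y\ge J-c_t$. It therefore determines $(c_1,\dots,c_h)$. The number of these users is at least $(J/h)^{h-1}\ge(k/g)^{(h-1)/2}$.

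*Third bound: $\Omega(dB/\log(bB))$.* Let $\beta=5bB^2$, and let $J$ be the largest integer with $B^2\beta^J\le N/2$. If $J<2$, then $B=O(\log\beta)$ and the first bound suffices. Otherwise, $J=\Omega(B/\log\beta)$ and $J\le B$.

Form $\lfloor d/3\rfloor$ blocks of three attributes, and let $o=(N/2,\dots,N/2)$. For $1\le i\le J$, obtain $y_{t,i}$ from $o$ by subtracting $\beta^i(i^2,-i,1)$ on block $t$. Take $g$ copies of each $y_{t,i}$, which uses at most $n/2$ tuples. Fill the database with copies of $o$.

User $(t^*,j)$, where $1\le j\le J$, has weights $\beta^{t^*J}(2,4j,2j^2-1)$ on block $t^*$, and $\beta^{tJ}(0,0,1)$ on each other block $t$. Then
$$u\cdot(o-y_{t,i})=\beta^{tJ+i}\phi_{t,i},$$
where $\phi_{t^*,i}=2(i-j)^2-1$, and $\phi_{t,i}=1$ for $t\ne t^*$. We have $1\le|\phi_{t,i}|\le2B^2$, and only $\phi_{t^*,j}$ is negative. A valid output thus contains a copy of $y_{t^*,j}$ and no other $y_{t,i}$, so it identifies the user.

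The utility difference in a question is an integer combination of the displayed quantities, whose coefficients have absolute sum at most $2b$. Since $\beta>4bB^2$, the non-zero term with the largest exponent determines the sign. Hence all users except at most one give the same answer. Identifying one of $\lfloor d/3\rfloor J$ users therefore takes $\Omega(dJ)$ questions on average. □

**Proof of Lemma 1:** Let $P$ be the convex hull of the points $2\sum_{x\in S}x-p$, over all pairs $(S,p)$. The utility of such a point is the total utility of $S$ plus that of $S\setminus\{p\}$. It is maximal for $v$ exactly when $v\in K(S,p)$.

The differences of points of $P$ lie in $V$, and the cones $K(S,p)\cap V$ are pointed. So $P$ has dimension $m=\dim V$, and the cells are the normal cones of its vertices. They cover $V$ and have disjoint interiors, and $F$ is the number of flags of $P$.

Let $n'\le\min\{n,(N+1)^d\}$ be the number of distinct tuples. Each cell contains a region of the arrangement of hyperplanes $(x-y)^\perp$, so there are at most $(n')^{2d}$ cells. Each step down a flag of a cell is specified by one of its at most $n'$ constraints. Hence $F\le(n')^{3d}$, which gives the first and third bounds.

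For the second bound, choose $m$ coordinates on which $V$ projects bijectively. The image of $P$ is a lattice polytope in $[0,2kN]^m$. Triangulate it using its vertices. Every simplex has volume at least $1/m!$, so there are at most $m!(2kN)^m$ simplices.

Consider a flag $P_0\subset\dots\subset P_m$ of this polytope. Every $i$-simplex of the triangulation in $P_i$ is a face of an $(i+1)$-simplex in $P_{i+1}$. We thus obtain a flag of a simplex whose $i$-th member spans the affine hull of $P_i$. This flag determines the original one. A simplex has $(m+1)!$ flags, so $F\le(m+1)!\,m!\,(2kN)^m$. □

**Proof of Lemma 2:** Only the projection of $u$ onto $V$ matters, so assume that $u$ lies in a cell $K(S,p)\cap V$.

An extreme ray of a cell is orthogonal to $m-1$ independent differences of tuples, where $m=\dim V$. Take the determinant with these differences, in $m$ coordinates on which $V$ projects bijectively. This gives a generator $w$ of the ray such that every $w\cdot(x-y)$ is an integer of absolute value at most $\kappa$. For each non-zero face of each cell, fix one such generator lying in that face.

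Take the smallest face containing $u$, and subtract the largest multiple of its generator that keeps the vector in the face. The remainder lies in a smaller face. Repeating gives
$$u=\sum_{i=1}^{m'}\lambda_iw_i,\qquad m'\le d,\quad\lambda_i>0,$$
where the generators are determined by a chain of faces. Reorder the terms so that $\lambda_1\ge\dots\ge\lambda_{m'}$.

Let $\Gamma=2d\kappa/\eta$ and $\mu_1=1$. Define $\mu_{i+1}/\mu_i$ by rounding $\max\{\lambda_{i+1}/\lambda_i,\,1/\Gamma\}$ down to a power of $1-\eta/(2d)$. Put $c^*=\sum_i\mu_iw_i$, and let $\mathcal H$ contain all vectors obtainable in this way.

There are at most $2^dF$ chains and $d!$ orders. Each ratio has at most $2+(2d/\eta)\ln\Gamma=q^{O(1)}$ values. This proves the size bound.

Now let $Y$ be central with $\|u\|_Y>0$. Then $p\in Y$. For each tuple $x$, the numbers $w_j\cdot(x-p)$ are all non-negative or all non-positive, since all $w_j$ lie in $K(S,p)$. Let $i$ be the first index for which $w_i$ is not constant on $Y$. By integrality and the absence of cancellation, $\|u\|_Y\ge\lambda_i$.

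Put $\alpha=\lambda_i/\mu_i$, and consider $j\ge i$. If no ratio between $i$ and $j$ was raised to $1/\Gamma$, then $(1-\eta/2)\lambda_j\le\alpha\mu_j\le\lambda_j$. Otherwise, both $\lambda_j$ and $\alpha\mu_j$ are at most $\lambda_i/\Gamma$. Terms with $j<i$ vanish on $Y-p$. Hence, for $x\in Y$,
$$|(u-\alpha c^*)\cdot(x-p)|\le\frac\eta2\,|u\cdot(x-p)|+\frac{d\kappa\lambda_i}{\Gamma}\le\eta\|u\|_Y.$$
Applying this to two tuples of $Y$ proves the claim. □

**Proof of Lemma 3:** For an independent set $E$ of differences, let $\iota(E)$ be the greatest common divisor of its maximal minors, with $\iota(\emptyset)=1$. Then $1\le\iota(E)\le\kappa$. Adding an independent integer vector does not decrease $\iota$, by Laplace expansion. Exchanging a basis vector for a difference that has coefficient $\alpha$ on it multiplies $\iota$ by $|\alpha|$.

Process $i=L,\dots,1$. Extend $E_{i+1}$ to a basis of $V_{Y_i}$ using differences of $Y_i$. While some difference of $Y_i$ has a coefficient exceeding $q$ in absolute value, make the corresponding exchange. Let $E_i$ be the result, and let $I_i$ contain the vectors introduced. In total, there are at most $d$ extensions and $\log_q\kappa$ exchanges.

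If $i<L$ and $I_i=\emptyset$, then $E_i=E_{i+1}\subseteq Y_{i+1}-Y_{i+1}$. Hence $\|u\|_{Y_i}\le dq\|u\|_{Y_{i+1}}$. Under the last hypothesis, all of $I_1,\dots,I_{L-1}$ are therefore non-empty. □

**Proof of Lemma 4:** The first claim follows from $|v\cdot e_i|\le\|v\|_Y$.

By maximality of the volume, every $x-x_0$ has coefficients of absolute value at most 1. So some $i$ satisfies $|v\cdot e_i|\ge\|v\|_Y/(2d)$. Given the other coefficients, the event confines $\xi_i$ to an interval of length at most $4d\gamma M$. Its probability is at most $(4d\gamma M+1)/(2M+1)\le3d\gamma$. □

**Proof of Lemma 5:** Suppose that QS1 does not apply. Draw $c,c'$ independently and uniformly from $\mathcal A$, and draw a random probe $z$. The two normalized profiles are within distance $\rho$ with probability less than $1/16$. Lemma 4 with $\gamma=4d/(M\rho)=4d/q^2$ gives
$$\Pr\big[\,|(\hat c-\hat c')\cdot z|\le4d\,\big]\le\frac1{16}+\frac{12d^2}{q^2}\le\frac19.$$
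Fix a probe for which the probability over $c,c'$ is at most $1/9$. No interval of length $4d$ can then contain more than a third of the values.

It follows that QS2 deletes at least a fraction $\frac12-\frac13$ of the profiles. The claim for QS1 holds by definition. □

**Proof of Lemma 6:** By Lemma 4, a reference is bad with probability at most $3d/q^3$. A passing test of QS1 has $|(v-a)\cdot z|\le3dM\rho$. So its probe is bad with probability at most $9d^2\rho/\delta=9d^2/q^4$. Both bounds are at most $q^{-2}$.

Suppose that no probe is bad. We use induction on the stages. We also maintain that selected tuples have utility above the $k$-th largest utility, and discarded tuples have utility below it.

In a stage other than the last, Lemma 4 and the good reference give
$$1/d\le\|v\|_Y\le q^3.$$
Lemma 2 gives $\alpha>0$ with $\|v-\alpha c^*\|_Y\le\epsilon$, where $\epsilon=2q^{-23}$. Since $v\cdot r=M$, we have $\alpha c^*\cdot r=M(1+\zeta)$ with $|\zeta|\le d\epsilon$. Thus $\hat c^*=\alpha c^*/(1+\zeta)$, and
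$$\|\hat c^*-v\|_Y\le\epsilon+2d\epsilon(q^3+\epsilon)\le1/M.$$

So $c^*$ survives the initial filtering. If it is among the nearby profiles of QS1, then $\|v-a\|_Y\le2\rho$ and the test passes. In QS2, $|(\hat c^*-v)\cdot z|\le d$, so the margin $2d$ protects it. Hence $c^*$ is never deleted.

An accepted estimate satisfies $\|v-a\|_Y\le\delta$. The numbers $v\cdot x-a\cdot x$, for $x\in Y$, therefore lie in an interval of length $\delta$. The difference between the $(k-|S|)$-th largest values of $v$ and $a$ on $Y$ lies in the same interval. By the induction hypothesis, that difference is $v\cdot p-t$. This proves $|a\cdot p-t|\le\delta$.

A newly selected tuple now satisfies $v\cdot(x-p)>\omega-2\delta>0$, and a newly discarded one satisfies $v\cdot(x-p)<0$. This maintains the induction hypothesis and centrality.

Finally, the new set $Y'$ has $\|v\|_{Y'}\le2\omega+\delta\le3d\omega\|v\|_Y\le q^{-10}\|v\|_Y$. □

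**Proof of Lemma 7:** Lemmas 3 and 6 give $L\le\ell+1$. Each set $I_i$ is tested in at most two stages, so there are $O(\ell)$ questions.

Since no reference is bad, $u$ is constant on $Y_L$, and all answers to T1 are ties. All tests in T2 pass, because $\|v_i-a_i\|_{Y_i}\le\delta$. All answers to T3 are positive, because
$$\frac{u\cdot r_{i+2}}{u\cdot r_i}\le\frac{dM\|u\|_{Y_{i+2}}}{M\|u\|_{Y_i}/q^3}\le dq^{-17}<q^{-16}.$$

Take any $u'\in\mathcal R$. It is constant on $Y_L$, and $u'\cdot r_i>0$ for $i<L$. Put $v_i'=Mu'/(u'\cdot r_i)$. We show by downward induction on $i<L$ that
$$\|v_i'-a_i\|_{Y_i}\le\omega/2.$$

Let $e\in E_i$. There are three cases.

- If $e\in I_i\cup I_{i+1}$, then T2 gives $|(v_i'-a_i)\cdot e|\le\delta+1/M\le2\delta$.
- If $e\in E_{i+2}$ and $i+2=L$, then $v_i'\cdot e=v_i\cdot e=0$. Hence $|(v_i'-a_i)\cdot e|\le\delta$.
- If $e\in E_{i+2}$ and $i+2<L$, the induction hypothesis gives $\|v_{i+2}'\|_{Y_{i+2}}\le2q^3+\omega/2\le3q^3$. By T3, $|v_i'\cdot e|\le3q^3q^{-16}=3\delta$. Similarly, $|v_i\cdot e|\le\delta$, so $|a_i\cdot e|\le2\delta$. Hence $|(v_i'-a_i)\cdot e|\le5\delta$.

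Lemma 3 now gives $\|v_i'-a_i\|_{Y_i}\le5dq\delta\le\omega/2$, completing the induction.

The tuple $p$ has the $k$-th largest utility under $u$, since $Y_L$ is central and $u$ is constant on it. If $x$ was selected in stage $i$, Lemma 6 gives $a_i\cdot(x-p)>\omega-\delta$. Hence $v_i'\cdot(x-p)>0$. Discarded tuples are handled symmetrically, and the tuples of $Y_L$ tie with $p$. Thus $u'\in K(S,p)$. □

**Proof of Theorem 2:** Correctness follows from the stopping condition, since $u\in\mathcal R$.

Every integer threshold $\theta$ has $|\theta|\le Mq^4/2$, because the retained profiles have norm at most $2q^3$. The question for $Mz-\theta r$ therefore has size at most $dM^2+dM|\theta|\le q^{43}$. The other questions are smaller. The probes of one stage use at most $d+1$ tuples. Each question combines these with at most one further difference or one further reference, so it uses at most $2d+2$ distinct tuples.

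Consider a run without bad probes. If $\|u\|_{\mathcal D}=0$, its first stage is its last. Otherwise, $c^*$ survives, so Lemma 5 allows at most $16\ln|\mathcal H|$ non-accepting steps *over all stages together*. There are at most $\ell+1$ references and $\ell$ accepting steps. By Lemma 7, the run succeeds within $T$ questions if $C_1$ is large enough.

Lemmas 1 and 2 give $T=O(d^2B+d\log q)$. Hence $T<q$ if $C_0$ is large enough. A run therefore draws at most $q$ random probes, and by Lemma 6 it fails with probability at most $1/q$.

The cost is at most $2T=O(\log F+d\log q+\ell)$. Lemma 1 and $d\le q$ give the stated bound. □

**Proof of Lemma 8:** An answered question is specified by a sign and an integer vector with entries of absolute value at most $q^{43}N$. Hence $\ln|\mathcal Z|=O(qd(B+\log q))$, which is at most $q^2$ if $C_0$ is large enough.

Sample each tuple independently with probability $\pi$. For a fixed $Z$, the Chernoff–Bernstein bounds show that property 1 or 2, whichever applies, fails with probability at most
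$$\exp\big(-\pi g^2/(8k)\big)=e^{-2q^2}.$$
Property 3 fails with probability at most $e^{-\pi g}\le e^{-2q^2}$. By Markov's inequality, the size bound fails with probability at most $1/2$. The total failure probability is at most $2e^{-q^2}+1/2<1$. □

**Proof of Theorem 3:** If $\pi>1$, then $k\le16q^2(k/g)^2$ and $n\le16q^2(n/g)^2$. The claim follows from Theorem 2.

Otherwise, fix $\mathcal D'$ as in Lemma 8. Property 2, applied to $\mathcal D$, gives $|\mathcal D'|\ge j$. Also, $j\le17q^2(k/g)^2$ and $|\mathcal D'|\le32q^2(n/g)^2$. Theorem 2 thus gives the claimed cost and question size.

Let $(S,p)$ and $\mathcal R$ come from the successful run. Its sets $G$, $W$ and $W\setminus G$ belong to $\mathcal Z$. The stopping condition gives
$$S\subseteq G,\qquad W\cap\mathcal D'\subseteq S\setminus\{p\},\qquad (W\setminus G)\cap\mathcal D'=\emptyset.$$
By Lemma 8, $|G|\ge s$, $|W|<k$ and $|W\setminus G|\le g-1$.

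Let $O$ be the output. Either $O\subseteq W$ or $O\supseteq G\cap W$, so
$$|O\cup W|\le\max\{|W|,\ s+g-1\}\le k.$$
Every tuple strictly better than $p$ under $u$ lies in $W$. Hence $O\cup\{x:u\cdot x>u\cdot p\}$ has at most $k$ tuples. Its members have utility at least $u\cdot p$, and all other tuples have utility at most $u\cdot p$. It therefore extends to a top-$k$ set. □

**Proof of Corollary 1:** Apply Theorem 3 with $q=q_0$, for which $\log q=O(B+\log d)$. For the last statement, take $B=k=s=1$. □

**Proof of Corollary 2:** Choose $C\ge2$ so that $(dB)^C\ge q_0^{43}$ whenever $d\ge3$. Since $b\ge B$, Theorem 1 gives the lower bound.

For the upper bound, apply Theorem 3 with $q=\min\{\lfloor b^{1/43}\rfloor,\ q_02^B\}$. The hypotheses $b\le n/g$ and $B\ge\log d$ give $\log q=O(\min\{\log(n/g),B\})$. Moreover, $dB/\log q=O(d+dB/\log b)$. Substituting these estimates proves the claim. □
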